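\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\centerline{Statistics}
\vskip 1cm
\begin{center}
{\LARGE Studentized confidence bands for a trend\\[2mm] without sample path regularity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 5mm
\hrule\vskip 3mm

{\small\noindent{\bf Abstract}\vskip 2mm\noindent
Suppose that $n$ independent copies of a second order process are observed at $p$ points. The usual band for its trend is the sample mean plus or minus a constant times the standard error. We determine how large this constant must be, asymptotically, when nothing is assumed about the sample paths. If the standardized marginals have bounded moments of order $q>2$ and $p$ is polynomial in $n$, it suffices to add an explicit integer to the square of the Gaussian critical value. If only variances exist, the standardized process is H\"older of order $\beta$ in mean square and $\log p=o(n)$, then the squared studentized maximum is asymptotically at most $\log\log p/|\log(1-2\beta)|$ for $0<\beta<1/2$, and at most the iterated logarithm $\log^*p$ for $\beta=1/2$. On regular grids of polynomial size, these bounds are attained by processes with continuous paths and Mat\'ern covariance (away from the jumps of the integer, and along a subsequence if $\beta=1/2$). We derive two data-driven bands. One of them is asymptotically valid on the grid for every mean-square continuous process with positive variance, as long as $\log p=o(n)$.

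\vskip 3mm\noindent{\bf R\'esum\'e}\vskip 2mm\noindent
{\bf Bandes de confiance studentis\'ees sans r\'egularit\'e des trajectoires.}
Nous \'etudions le maximum des statistiques de Student d'un processus observ\'e sur une grille de taille polynomiale. Avec des moments d'ordre $q>2$, il suffit asymptotiquement d'ajouter un entier explicite au carr\'e de la valeur critique gaussienne. Avec une variance finie et une condition de H\"older en moyenne quadratique d'ordre $\beta\le1/2$, le carr\'e du maximum cro\^it au plus comme $\log\log p$, et comme $\log^*p$ si $\beta=1/2$.}
\vskip 3mm\hrule

\section{Introduction}

When a whole curve is recorded for each member of a sample, the data are commonly described by
\begin{equation}\label{model}
Y_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p .
\end{equation}
Here the $X_i$ are independent copies of a process $X$ on $[0,1]$ with trend $\mu=\E X$ and covariance $R$, the $t_j$ are fixed, and the $\varepsilon_{ij}$ are measurement errors. Degras \cite{D09} showed that smoothed means $\widehat\mu$ are asymptotically normal in $C([0,1])$ when $X$ is mean-square continuous and its paths are H\"older or have a square integrable total variation. With Slutsky's lemma he obtained a band of the form
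\begin{equation}\label{band}
\widehat\mu(t)\pm c\,\{\widehat R(t,t)/n\}^{1/2}.
\end{equation}
The constant $c$ came from a Gaussian tail estimate in \cite{D09}, and from a quantile of the supremum of the limit process in \cite{D11}. Later constructions (e.g.\ \cite{BHH,CYT,TS}) also pass through a Gaussian limit in the supremum norm.

Such a limit follows from the covariance alone if $X$ is H\"older of order $\beta>1/2$ in mean square \cite{Hahn}. For rougher covariances, including that of the Ornstein--Uhlenbeck process, it can fail. Marginal moments of order $q$ restore it on grids of size well below $n^{q/2-1}$, and for unstudentized means this threshold is sharp \cite{KP}. For studentized maxima, the results known to us need a grid below the same threshold or a condition on the envelope or brackets of the paths \cite{BGR,CTUK,Cramer}, or weak correlations \cite{LS}. Otherwise one falls back on the Bonferroni value $c^2\approx2\log p$, justified by \cite{JSW}. One can also replace the mean by a truncated or trimmed estimator \cite{LW,MZ,Res}, but this says nothing about the band that is in common use.

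In this paper we find what happens to (\ref{band}) when the paths are unrestricted. The sample mean need no longer be $n^{1/2}$-consistent in the supremum norm, nor the sample variance consistent. Their ratio nevertheless remains under control. The reason goes back to \cite{LMRS}: $k$ very large observations add at most about $k$ to a squared Student statistic. The problem is thus to count how many curves can be very large at the same point.

In Section 2, we carry out this count and obtain the worst-case behavior of the studentized maximum, first with more than two moments and then with finite variance and a H\"older covariance. In Section 3, we build two bands that require no knowledge of the exponents involved. Section 4 discusses the scope of the results.

\section{Asymptotic behavior of the studentized maximum}

In this section there are no measurement errors and $R(t,t)>0$ for all $t$. Let $\xi=(X-\mu)/R(t,t)^{1/2}$, let $\rho$ be its covariance, and let $G$ be a centered Gaussian process with covariance $\rho$. With $\overline X(t)$ and $\widehat R(t,t)$ the sample mean and unbiased sample variance, put
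\[
T_n(t)=\frac{n^{1/2}(\overline X(t)-\mu(t))}{\widehat R(t,t)^{1/2}},\qquad M_n=\max_{1\le j\le p}|T_n(t_j)| .
\]
The band (\ref{band}) centered at $\overline X$ covers $\mu$ on the grid if and only if $M_n\le c$. The grid depends on $n$, and $p\to\infty$. We use the following assumptions, where $K$ is a constant.
\begin{enumerate}
\item[(H)] $\{\E(\xi(s)-\xi(t))^2\}^{1/2}\le K|s-t|^\beta$ for all $s,t$, where $0\le\beta\le1/2$.
\item[(M)] $\E|\xi(t)|^q\le K$ for all $t$, where $q>2$. We write $\theta=q/2-1$.
\item[(P)] $\log p/\log n\to a\in(0,\infty)$.
\end{enumerate}
Condition (H) involves only $\rho$, and it is no restriction when $\beta=0$. For the lower bounds, let $\rho_\beta$ be the Mat\'ern correlation with spectral density proportional to $(1+\omega^2)^{-\beta-1/2}$, so that $\rho_{1/2}(s,t)=e^{-|s-t|}$.
\begin{enumerate}
\item[(S)] The grid cuts $[0,1]$ into intervals of length $O(1/p)$. The correlation $\rho$ satisfies (H) with $\beta>0$, and $\rho-c_0\rho_\beta$ is positive semidefinite for some $c_0>0$. (For instance, $\rho=\rho_\beta$.)
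\end{enumerate}
Define thresholds $a_k$ and an integer $\kappa$ by
\begin{equation}\label{kappa}
a_0=0,\quad a_1=\theta,\quad a_k=\max\Big\{a_{k-1}+\theta,\ \frac{a_{k-1}}{1-2\beta}\Big\}\ \ (k\ge2),\qquad \kappa=\max\{k:a_k\le a\},
\end{equation}
with $a_k=\infty$ for $k\ge2$ if $\beta=1/2$.

\begin{theorem}\label{T1}
{\rm(i)} Under {\rm(H), (M)} and {\rm(P)}, uniformly in $c\ge0$,
\[
\Prob\{M_n^2\le c^2+\kappa\}\ \ge\ \Prob\Big\{\max_j|G(t_j)|\le c\Big\}-o(1).
\]
The law of $X$ may depend on $n$, and {\rm(H), (M)} are needed only on the grid.

{\rm(ii)} Let $q>2$, assume {\rm(P)} and {\rm(S)}, and suppose that $a$ is none of the $a_k$. There is a symmetric process with continuous paths and covariance $\rho$, satisfying {\rm(M)}, for which
\[
M_n^2\ \longrightarrow\ \sup_{0\le t\le1}G(t)^2+\kappa\qquad\text{in distribution.}
\]
This holds along the whole sequence if $\beta<1/2$, and along a subsequence if $\beta=1/2$.
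\end{theorem}

We turn to processes that have only a variance. Let $\log^*x$ be the number of times $\log_2$ must be applied to $x$ to reach a value at most 1, and put
\[
\Lambda_\beta(p)=\frac{\log\log p}{|\log(1-2\beta)|}\quad(0<\beta<1/2),\qquad\Lambda_{1/2}(p)=\log^*p .
\]

\begin{theorem}\label{T2}
{\rm(i)} If $X$ is a fixed process satisfying {\rm(H)} with $\beta>0$, and $\log p=o(n)$, then
\[
M_n^2\le(1+o_P(1))\,\Lambda_\beta(p).
\]

{\rm(ii)} Under {\rm(P)} and {\rm(S)}, there is a symmetric process with continuous paths and covariance $\rho$ for which $M_n^2/\Lambda_\beta(p)\to1$ in probability. This holds along the whole sequence if $\beta<1/2$, and along a subsequence if $\beta=1/2$.
\end{theorem}

\noindent\emph{Remarks.}
\begin{enumerate}
\item[(1)] With no assumption on the covariance, $\kappa=\lfloor 2a/(q-2)\rfloor$. Since $a_k=k\theta$ whenever $2\beta k\le1$, Theorem \ref{T1}(ii) with a small $\beta$ shows that this value is sharp if $2a/(q-2)$ is not an integer.
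\item[(2)] For the Ornstein--Uhlenbeck covariance, $\kappa\le1$ for every $q>2$ and every polynomial grid. A Gaussian critical value of 3 then has to be raised at most to $\sqrt{10}\approx3.16$. With finite variance only, no constant is valid for all processes with this covariance.
\item[(3)] The bounds cannot be obtained from Slutsky's lemma. In the extremal examples other than $\kappa=0$, relation (\ref{stack}) below shows that $n^{1/2}\max_j|\overline X(t_j)-\mu(t_j)|\to\infty$ in probability, along the same values of $n$.
\end{enumerate}

\subsection*{Proof of the upper bounds}

We write ``w.h.p.'' for ``with probability tending to one'', and $C$ for constants that do not depend on $n$. The variable $t$ runs over the grid. Let $x_i(t)=n^{-1/2}\xi_i(t)$, let $|x(t)|$ be the Euclidean norm of $x(t)=(x_i(t))_{i\le n}$, and let $U_n=\sum_ix_i/|x|$. Then
\begin{equation}\label{TU}
T_n=U_n\{(n-1)/(n-U_n^2)\}^{1/2}.
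\end{equation}

Let $J=\lceil\log_2p\rceil$. For $j<J$, let $\pi_jt$ be the first grid point of the dyadic interval of length $2^{-j}$ that contains $t$, and let $\pi_Jt=t$. The map $\pi_j$ takes at most $2^j$ values and determines $\pi_0,\dots,\pi_{j-1}$. Put $\Delta_0\xi(t)=\xi(\pi_0t)$ and $\Delta_j\xi(t)=\xi(\pi_jt)-\xi(\pi_{j-1}t)$. By (H),
\begin{equation}\label{chain}
\xi=\sum_{j=0}^J\Delta_j\xi,\qquad\E(\Delta_j\xi(t))^2\le C2^{-2\beta j}.
\end{equation}

\begin{lemma}\label{count}
Assume {\rm(H), (M), (P)} and let $\tau=n^{1/2+o(1)}$. W.h.p., at every grid point at most $\kappa$ of the $|\xi_i(t)|$ exceed $\tau$.
\end{lemma}

\begin{proof}
Let $m=\kappa+1$ and fix $a'\in(a,a_m)$. For $0\le u_1\le\dots\le u_m\le a'$ put $s_k=\sum_{i\le k}\max(\theta,2\beta u_i)$ and $s_0=0$. Suppose that $s_k\le u_k$ for all $k$. Then $s_k\ge s_{k-1}+\theta$ and $(1-2\beta)s_k\ge s_{k-1}$. By induction $s_m\ge a_m>a'$, which is impossible. By compactness there is therefore a $\delta>0$ such that $\max_k(s_k-u_k)\ge\delta$ for all such $(u_k)$.

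Call level $j$ of curve $i$ large at $t$ if $|\Delta_j\xi_i(t)|>\tau/(J+1)$. By Markov's inequality in $L^q$ and in $L^2$, this has probability at most $n^{-1-\max(\theta,2\beta u)+o(1)}$, where $u=j/\log_2n$.

If $m$ curves exceed $\tau$ at $t$, each of them has a large level. Order these levels as $j_1\le\dots\le j_m$ and put $u_k=j_k/\log_2n$, which is at most $a'$ for large $n$. For a given tuple of levels, choose $k$ with $s_k-u_k\ge\delta$. The event that $k$ distinct curves are large at $t$ at the levels $j_1,\dots,j_k$ depends on $t$ only through $\pi_{j_k}t$, which takes at most $n^{u_k}$ values. The curves are independent and can be chosen in at most $n^k$ ways. So this event occurs for some $t$ with probability at most $n^{u_k-s_k+o(1)}\le n^{-\delta+o(1)}$. There are at most $(J+1)^m=n^{o(1)}$ tuples of levels.
\end{proof}

We need three facts from \cite{CCK15,CCK17}. Distances between laws are Kolmogorov distances.
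\begin{enumerate}
\item[(G1)] Let $V_i$ be i.i.d.\ centered vectors in $\mathbb R^p$ whose coordinates have variances in $[1/2,1]$ and are bounded by $B\ge1$. If $B^2\log^7(pn)=o(n)$, the distance between $\|n^{-1/2}\sum_iV_i\|_\infty$ and the sup-norm of a centered Gaussian vector with the same covariance tends to 0.
\item[(G2)] If two centered Gaussian vectors in $\mathbb R^p$, one with unit variances, have covariances that differ entrywise by $o(1/\log^2p)$, the distance between their sup-norms tends to 0.
\item[(G3)] The sup-norm of a centered Gaussian vector in $\mathbb R^p$ with unit variances lies in a given interval of length $\eta$ with probability at most $C\eta(\log p)^{1/2}$.
\end{enumerate}

Put $\ell=\log n$ and $\tau_n=n^{1/2}\ell^{-4}$. Let $\xi_i'(t)$ be $\xi_i(t)$ clipped to a deterministic interval $[-\tau_-(t),\tau_+(t)]$, where $\tau_n/C\le\tau_\pm(t)\le C\tau_n$. Let $N(t)$ be the number of values changed by the clipping, and let $Z_n=n^{-1/2}\sum_i(\xi_i'-\E\xi_i')$.

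\begin{lemma}\label{clip}
Assume {\rm(H), (M), (P)}.
\begin{enumerate}
\item[\rm(a)] The distance between $\max_t|Z_n(t)|$ and $\max_t|G(t)|$ tends to 0.
\item[\rm(b)] The sample covariance of the $\xi_i'$ equals $\rho+O_P(\ell^{-7/2})$, uniformly over the entries.
\item[\rm(c)] W.h.p., for all $t$, we have $N(t)\le\kappa$, $\widehat R(t,t)\ge R(t,t)/2$ and
\[
T_n(t)^2\le(|Z_n(t)|+\ell^{-2})^2+N(t),
\]
and $|T_n(t)-Z_n(t)|\le\ell^{-2}$ wherever $N(t)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (M), $\E(\xi-\xi')^2\le C\tau_n^{2-q}$ and $n^{1/2}|\E\xi'|\le Cn^{1/2}\tau_n^{1-q}$. Both bounds are $n^{-\theta+o(1)}$. So (a) follows from (G1) and (G2), and $\max_t|Z_n|=O_P(\ell^{1/2})$. A product $\xi'(s)\xi'(t)$ is bounded by $C\tau_n^2$ and has second moment at most $C\tau_n^2$. Bernstein's inequality and a union bound show that the sample means of these products are within
\[
O_P\big(\tau_n(\ell/n)^{1/2}+\tau_n^2\ell/n\big)=O_P(\ell^{-7/2})
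\]
of their expectations. This gives (b).

By Lemma \ref{count}, w.h.p.\ $N\le\kappa$ everywhere. Let $Q_1$ and $Q_2$ be the sums of $x_i(t)$ and of $x_i(t)^2$ over the unclipped indices. Uniformly in $t$, we have $Q_1=Z_n+O_P(\ell^{-4})$ and $Q_2=1+O_P(\ell^{-7/2})$. Hence $Q_1/Q_2^{1/2}=Z_n+O_P(\ell^{-3})$. Now
\[
\sum_ix_i=\frac{Q_1}{Q_2^{1/2}}\cdot Q_2^{1/2}+\sum_{i\text{ clipped}}1\cdot x_i ,
\]
and the Cauchy--Schwarz inequality gives $U_n^2\le Q_1^2/Q_2+N$. If $N=0$, then $U_n=Q_1/Q_2^{1/2}$. In particular $\max_tU_n^2=O_P(\ell)$, so that $T_n=U_n(1+O_P(\ell/n))$ by (\ref{TU}). Finally $\widehat R(t,t)/R(t,t)\ge Q_2(1-U_n^2/n)$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
By Lemma \ref{clip}(c), $\Prob\{M_n^2\le c^2+\kappa\}\ge\Prob\{\max_t|Z_n|\le c-\ell^{-2}\}-o(1)$. Apply Lemma \ref{clip}(a) and (G3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
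The map $t\mapsto\xi(t)^2$ is continuous from $[0,1]$ to $L^1$, so its range is uniformly integrable. Apply Hoeffding's inequality to $\min(\xi_i(t)^2,v)$ for a large fixed $v$. Since $\log p=o(n)$, we get
\begin{equation}\label{lower}
\min_t|x(t)|^2\ge1-o_P(1).
\end{equation}

Fix $j_0\ge64$. Say that curve $i$ jumps at $t$ at level $j>j_0$ if $|\Delta_jx_i(t)|>j^{-3}$. By (\ref{chain}), the expected number of such curves is at most $\lambda_j=Cj^62^{-2\beta j}$. Let $A(t)$ be the set of curves that jump at $t$ at some level. We shall discard events whose probability tends to 0 as $j_0\to\infty$, uniformly in $n$. The constants $C$ do not depend on $j_0$.

\emph{Step 1: the size of $A(t)$ for $\beta<1/2$.} Fix $0<\beta'<\beta''<\beta$. Assign to each curve of $A(t)$ its lowest jump level. Let $\Sigma_j(t)$ be the sum of those assigned levels that are at most $j$. It depends on $t$ only through $\pi_jt$. By independence of the curves,
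\[
\E\,2^{2\beta''\Sigma_j(t)}\le\exp\Big(\sum_k\lambda_k2^{2\beta''k}\Big)\le C .
\]
Thus $\Prob\{2\beta'\Sigma_j(t)>j\text{ for some }t\}\le C2^{j(1-\beta''/\beta')}$. This is summable, and we discard these events for all $j>j_0$.

Let $j_1\le\dots\le j_m$ be the assigned levels at $t$, and let $s_k=j_1+\dots+j_k$. Then $2\beta's_k\le j_k$, that is, $s_{k-1}\le(1-2\beta')s_k$. As $s_1\ge1$ and $s_m\le J/(2\beta')$, we obtain
\[
\max_t\#A(t)\le\Lambda_{\beta'}(p)+C .
\]

\emph{Step 2: the size of $A(t)$ for $\beta=1/2$.} Discard the event that two distinct curves jump at a common point at levels $j,k$ with $j_0<j\le k\le2^{j/8}$. Its probability is at most
\[
\sum_{j>j_0}\ \sum_{k\le2^{j/8}}2^k\lambda_j\lambda_k\le C\sum_{j>j_0}j^62^{-j/8}.
\]
The ordered lowest jump levels at any $t$ then satisfy $j_{k+1}>2^{j_k/8}$. Since $j_k\ge64$, this implies $j_{k+1}/16>2^{j_k/16}$. Hence $\max_t\#A(t)\le\log^*p$.

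\emph{Step 3: the other increments.} Let $d_{ij}=\Delta_jx_i\,\mathbf 1\{|\Delta_jx_i|\le j^{-3}\}$. The increments $\Delta_jx_i$ are centered, so $|\sum_i\E d_{ij}|\le Cj^32^{-2\beta j}$. Apply Bernstein's inequality to $\sum_id_{ij}$ and to $\sum_id_{ij}^2$. Outside an event of probability $3\cdot2^je^{-2j}$, for all $t$,
\[
\Big|\sum_id_{ij}\Big|\le C(j^32^{-2\beta j}+j^{1/2}2^{-\beta j}+j^{-2})\le Cj^{-2},\qquad
\sum_id_{ij}^2\le C(2^{-2\beta j}+j^{-5})\le Cj^{-4}.
\]
We discard these events too. Put $y_i(t)=x_i(\pi_{j_0}t)+\sum_{j>j_0}d_{ij}(t)$. Then $y_i=x_i$ for $i\notin A=A(t)$, and so
\[
\Big|\sum_ix_i\Big|\le\Big|\sum_iy_i\Big|+(\#A)^{1/2}\Big\{|x|+\Big(\sum_{i\in A}y_i^2\Big)^{1/2}\Big\}.
\]
As $\pi_{j_0}$ takes boundedly many values, $\max_t|\sum_iy_i|=O_P(1)$. For any $v>0$,
\[
\sum_{i\in A}x_i(\pi_{j_0}t)^2\le\frac{v\,\#A}n+\frac1n\sum_i\xi_i(\pi_{j_0}t)^2\,\mathbf 1\{\xi_i(\pi_{j_0}t)^2>v\}.
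\]
The left side is thus $o_P(1)$ uniformly in $t$, by uniform integrability and because $\#A=o(n)$. Consequently $(\sum_{i\in A}y_i^2)^{1/2}\le C/j_0+o_P(1)$. With (\ref{lower}) this gives
\[
\max_t|U_n(t)|\le O_P(1)+(1+C/j_0+o_P(1))\max_t(\#A(t))^{1/2}.
\]
Use (\ref{TU}), and let $n\to\infty$, then $j_0\to\infty$ and, if $\beta<1/2$, $\beta'\uparrow\beta$.
\end{proof}

\subsection*{Proof of the lower bounds}

One construction gives all the examples. Rare curves carry narrow peaks of height comparable to $n^{1/2}$. Near the tip of a peak of one curve we find a narrower peak of a second curve, and so on.

For a dyadic interval $I$, let $\varphi_I$ be the tent function supported by $I$ that equals 1 at its midpoint. The level of $I$ is $j$ if its length $|I|$ is $2^{-j}$. A \emph{scheme} gives, for every large integer $r$, integers $b$ and $m$, finite sets of levels $L_1,\dots,L_m$, and numbers $\lambda_j>0$ for $j\in\bigcup_kL_k$. Write $J_0=0$, $J_k=\max L_k$, $\bar\lambda_r=\sum_j\lambda_j$, and
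\[
\alpha_r=\sum_j\lambda_j2^{2\beta j}\quad\text{if }\beta<1/2,\qquad\alpha_r=\max_j\lambda_j2^j\quad\text{if }\beta=1/2 .
\]
We require that $b\to\infty$, $b=O(\log r)$, $1\le m\le2^b$, $\limsup J_m/r<a$, $\bar\lambda_r\to0$, $\alpha_r\to0$, and
\begin{equation}\label{scheme}
\min L_k\ge J_{k-1}+b,\qquad\sum_{j\in L_k}2^j\lambda_j\ge2^{J_{k-1}+4b}\qquad(1\le k\le m).
\end{equation}

\begin{lemma}\label{build}
Assume {\rm(P)} and {\rm(S)}, and let a scheme be given. There are an infinite set $\mathcal R$ of integers and a symmetric process $\xi$, with continuous paths and covariance $\rho$, such that the following holds. Let $n\to\infty$ with $r=\lfloor\log_2n\rfloor\in\mathcal R$. For every $s\in[0,1]$ and every real $z\ne0$ there are random grid points $t^*$ with
\begin{equation}\label{stack}
\sum_ix_i(t^*)=\sum_ix_i(s)+mz+o_P(m),\qquad|x(t^*)|^2=1+mz^2+o_P(m).
\end{equation}
If $\sum_r\alpha_r<\infty$, then $\mathcal R$ contains all large integers. If $\sum_r(2^{\theta r}\bar\lambda_r)^{1/q}<\infty$, then $\xi$ satisfies {\rm(M)}.
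\end{lemma}

\begin{proof}
\emph{The peaks.} Define a process $S_r$ as follows. It has type $k$ with probability $2^{b-r}$, for each $k=1,\dots,m$, and otherwise it is zero. Given type $k$,
\[
S_r=2^{r/2}\sum_{j\in L_k}\ \sum_{|I|=2^{-j}}\zeta_I\varphi_I .
\]
The $\zeta_I$ are independent. Each is standard normal with probability $2^{-b}\lambda_j$ and zero otherwise. Thus
\[
\Cov S_r=\sum_j\lambda_j\sum_{|I|=2^{-j}}\varphi_I\otimes\varphi_I .
\]
Given the type and the set of nonzero coefficients, $2^{-r/2}S_r(t)$ is normal, with variance at most the number of tents that contribute at $t$. Given type $k$, this number is a sum of independent Bernoulli variables with total mean at most $2^{-b}\sum_{L_k}\lambda_j\le1$. Its moment of order $q/2$ is at most $C$ times this mean. Hence
\begin{equation}\label{mom}
\Var S_r(t)\le\bar\lambda_r,\qquad\E|S_r(t)|^q\le C2^{\theta r}\bar\lambda_r .
\end{equation}

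\emph{The covariance.} Let $\nu$ be a finitely supported signed measure on $[0,1]$, and write $\rho[\nu]=\iint\rho\,d\nu\,d\nu$ and $c_I=\int\varphi_I\,d\nu$. Let $g$ be a finite combination of tents. Fourier inversion, the Cauchy--Schwarz inequality, (S) and H\"older's inequality give
\[
\Big(\int g\,d\nu\Big)^2\le C\rho[\nu]\int|\widehat g(\omega)|^2(1+\omega^2)^{\beta+1/2}d\omega\le C\rho[\nu]\,\|g\|_2^{1-2\beta}\|g'\|_2^{1+2\beta},
\]
where we used $\|g\|_2\le\|g'\|_2$. Taking $g=\sum_{|I|=2^{-j}}c_I\varphi_I$ yields $\sum_{|I|=2^{-j}}c_I^2\le C2^{2\beta j}\rho[\nu]$. If $\beta=1/2$, take instead $g=\sum|I|c_I\varphi_I$, the sum running over all the levels of the scheme. The derivatives $\varphi_I'$ are orthogonal, with squared norms $4/|I|$, and we get $\sum|I|c_I^2\le C\rho[\nu]$. In both cases $C\alpha_r\rho-\Cov S_r$ is positive semidefinite.

Choose an infinite set $\mathcal R$ of large integers with $C\sum_{r\in\mathcal R}\alpha_r\le1$, containing all large integers if $\sum_r\alpha_r<\infty$. Put
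\[
\xi=\Gamma+\sum_{r\in\mathcal R}S_r,
\]
with independent summands, where $\Gamma$ is centered Gaussian with covariance $\rho-\sum_{r\in\mathcal R}\Cov S_r$. The increments of $\Gamma$ satisfy the bound in (H), so $\Gamma$ has a continuous version. Since $\sum_rm2^{b-r}<\infty$, almost surely only finitely many $S_r$ are nonzero. Thus $\xi$ is symmetric and continuous, with covariance $\rho$. The claim about (M) follows from (\ref{mom}) and Minkowski's inequality.

\emph{Nested peaks.} Let $2^r\le n<2^{r+1}$ and consider the components $S_{r,i}$ of the $n$ curves. All $m$ types occur, except with probability at most $m\exp(-2^b)$. Let $i_k$ be the first curve of type $k$. Let $D_0$ be a dyadic interval of level $b$ containing $s$.

Suppose that $D_{k-1}$ is a dyadic interval of level at most $J_{k-1}+b$. In a fixed order, look for the first $I\subset D_{k-1}$ with level in $L_k$ whose coefficient in curve $i_k$ satisfies
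\[
|(2^r/n)^{1/2}\zeta_I-z|\le2^{-b}.
\]
At level $j$ there are at least $2^{j-J_{k-1}-b}$ candidates. They succeed independently, each with probability at least $c_z2^{-2b}\lambda_j$, where $c_z>0$ depends only on $z$. By (\ref{scheme}), the search fails with probability at most $\exp(-c_z2^b)$. If it succeeds, let $D_k$ be the dyadic interval of length $2^{-b}|I|$ that starts at the midpoint of $I$. On $D_k$ we have $\varphi_I\ge1-2^{1-b}$.

W.h.p.\ all $m$ searches succeed. Since $|D_m|\ge2^{-J_m-b}$ and $\limsup(J_m+b)/r<a$, the interval $D_m$ contains grid points for large $n$. Let $t^*$ be the first one. Then $|t^*-s|\le2^{-b}$. If a search fails, let $t^*$ be a grid point nearest to $s$.

Condition on the types and on the selected intervals, which determine $t^*$. Every unselected coefficient either keeps its law or is conditioned to have failed. For large $r$ a success implies $\zeta_I\ne0$, so in both cases the coefficient is nonzero with probability at most $2^{-b}\lambda_j$. At most one tent per level is nonzero at $t^*$, and the expected number of curves of each type is at most $2^{b+1}$. So some unselected coefficient contributes at $t^*$ with probability at most $2\bar\lambda_r$. We conclude that w.h.p.\ $z_i:=n^{-1/2}S_{r,i}(t^*)$ equals $z+O(2^{-b})$ for $i=i_1,\dots,i_m$ and vanishes for all other $i$.

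\emph{The remainder.} The processes $\widetilde x_i=x_i-n^{-1/2}S_{r,i}$ are independent of $t^*$ and $(z_i)$. Compute second moments, first to replace $t^*$ by $s$ using (H), and then to replace $\widetilde x$ by $x$ using (\ref{mom}). This shows that $\sum_i\widetilde x_i(t^*)-\sum_ix_i(s)$ and $|\widetilde x(t^*)-x(s)|$ tend to 0 in probability. Also $|x(s)|\to1$ by the law of large numbers. On the event just described, $\sum_iz_i\widetilde x_i(t^*)$ has conditional mean 0 and variance $O(m/n)$. This proves (\ref{stack}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Let $\kappa\ge1$ and take $m=\kappa$. Note that $a_\kappa<a$.

If $\beta<1/2$, choose $\theta'>\theta$ and $\beta'\in(\beta,1/2)$ so that the corresponding thresholds $a_k'$ in (\ref{kappa}) still satisfy $a_\kappa'<a$. Take
\[
b=\lceil\log_2r\rceil,\qquad J_k=\lfloor a_k'r\rfloor,\qquad L_k=\{J_k\},\qquad\lambda_{J_k}=2^{J_{k-1}-J_k+4b}.
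\]
Since $a_k'-a_{k-1}'\ge\max(\theta',2\beta'a_k')$, this is a scheme, and $\alpha_r$ and $2^{\theta r}\bar\lambda_r$ decay exponentially in $r$.

If $\beta=1/2$, then $\kappa=1$. Choose $\theta<u<u'<a$ and take
\[
b=\lfloor(\log_2r)/6\rfloor,\qquad L_1=\{j:ur\le j\le u'r\},\qquad\lambda_j=2^{-j-b}.
\]
Then (\ref{scheme}) holds because $\#L_1\ge2^{5b}$ for large $r$. Moreover $\alpha_r=2^{-b}$, and $2^{\theta r}\bar\lambda_r$ decays exponentially.

Apply Lemma \ref{build} to each pair $(s,z)$ in a finite set $\mathcal F$. By (\ref{TU}) and the finite-dimensional central limit theorem, for every $y$,
\[
\liminf\Prob\{M_n^2>y\}\ge\Prob\Big\{\max_{(s,z)\in\mathcal F}\frac{(G(s)+\kappa z)^2}{1+\kappa z^2}>y\Big\}.
\]
If $\kappa=0$, the same inequality holds for $\xi=G$, on using the grid points nearest to the points $s$. The supremum of the ratio over $z$ is $G(s)^2+\kappa$. Let $\mathcal F$ increase to a countable dense set. The right side then tends to $\Prob\{\sup G^2+\kappa>y\}$. Part (i) gives the opposite bound.
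\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
We define $J_k$ recursively and let $m$ be the largest $k$ with $J_k\le ar/2$.

If $\beta<1/2$, take
\[
b=\lceil\log_2r\rceil,\qquad J_k=\Big\lceil\frac{J_{k-1}+7b}{1-2\beta}\Big\rceil,\qquad L_k=\{J_k\},\qquad\lambda_{J_k}=2^{J_{k-1}-J_k+4b}.
\]
For $k\ge1$ we have $(1-2\beta)^{-k}\le J_k\le Cb(1-2\beta)^{-k}$. Hence $m\sim\log r/|\log(1-2\beta)|\sim\Lambda_\beta(p)$. Also $\bar\lambda_r\le\alpha_r\le m2^{-3b}\le mr^{-3}$, which is summable.

If $\beta=1/2$, take
\[
b=\log^*r,\qquad J_k=J_{k-1}+b+2^{J_{k-1}+5b},\qquad L_k=\{J_{k-1}+b,\dots,J_k\},\qquad\lambda_j=2^{-j-b}.
\]
Then (\ref{scheme}) holds and $\bar\lambda_r\le\alpha_r=2^{-b}$. We have $J_k\ge2^{J_{k-1}}$, while $v_k=J_k+5b+2$ satisfies $v_k\le2^{v_{k-1}}$. Therefore
\[
\log^*r-\log^*(5b+2)-C\le m\le\log^*r+C,
\]
and $m\sim\log^*p$.

In both cases $m\to\infty$, and (\ref{stack}) with $z=1$ gives $U_n(t^*)^2/m\to1$ in probability. The result follows from (\ref{TU}) and part (i).
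\end{proof}

\section{Simultaneous confidence bands}

The first band applies to the full model (\ref{model}). It replaces $\kappa$ by a count that is read from the data at each point.

Let $h=n^{-a}$, and take as knots the multiples $s$ of $1/\lceil1/h\rceil$ in $[0,1]$. At each knot, smooth the curves by $V_i(s)=\sum_jw_j(s)Y_{ij}$. The weights are deterministic, vanish when $|t_j-s|>h$, and satisfy
\[
\sum_jw_j(s)=1,\qquad\sum_jw_j(s)(t_j-s)=0,\qquad\sum_j|w_j(s)|\le C,
\]
as local linear weights do on a regular grid with $ph\to\infty$. Let $\widehat\mu(s)$ and $\widehat R(s,s)$ be the sample mean and variance of the $V_i(s)$, and let $N(s)=\#\{i:|V_i(s)|>\tau_n\}$. Let $\widehat\rho$ be the sample correlation matrix of the $V_i$ clipped to $[-\tau_n,\tau_n]$. Let $\widehat c$ be the $(1-\gamma)$-quantile of the sup-norm of a $N(0,\widehat\rho)$ vector. The band is
\begin{equation}\label{band2}
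\widehat\mu(s)\pm\big\{(\widehat c^{\,2}+N(s))\,\widehat R(s,s)/n\big\}^{1/2}
\end{equation}
at the knots, and its two boundaries are interpolated linearly between them.

\begin{theorem}\label{T3}
Let $X$ be mean-square continuous with positive variance, and let $\mu$ have a bounded second derivative. Suppose that the error vectors $(\varepsilon_{ij})_j$ are i.i.d.\ in $i$, centered and independent of the $X_i$. Suppose also that $\E|X(t)|^q$ and $\E|\varepsilon_{ij}|^q$ are uniformly bounded for some $q>2$, and that $a>1/4$. Then {\rm(\ref{band2})} covers $\mu$ on $[0,1]$ with probability at least $1-\gamma-o(1)$. The coverage tends to $1-\gamma$ if $N\equiv0$ w.h.p., in particular if $a<q/2-1$.
\end{theorem}

\begin{proof}
The $V_i(s)$ have bounded moments of order $q$ by Minkowski's inequality. By mean-square continuity, their variances are bounded away from zero for large $n$. So Lemma \ref{clip} applies to them with $\beta=0$ and with the knots as grid, the statistic $T_n$ being centered at $\E V_1$.

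Let $F_n$ be the distribution function of the corresponding Gaussian sup-norm. By Lemma \ref{clip}(b) and (G2), $F_n(\widehat c)\to1-\gamma$ in probability. For every small $\eta>0$, the value $\widehat c$ thus lies w.h.p.\ between the quantiles of $F_n$ of orders $1-\gamma\pm\eta$. By Lemma \ref{clip}(a) and (G3), both events
\[
\Omega_\pm=\{\max_s|Z_n(s)|\le\widehat c\pm2\ell^{-2}\}
\]
have probability tending to $1-\gamma$.

On $\Omega_-$, and on the event of Lemma \ref{clip}(c), we have $T_n^2\le(\widehat c-\ell^{-2})^2+N$. Since $\widehat c=O(\ell^{1/2})$ and $N\le\kappa$, this gives $|T_n|\le(\widehat c^{\,2}+N)^{1/2}-\ell^{-5}$ for large $n$. The linear interpolant of $\E V_1$ therefore lies inside the band with a margin of at least $n^{-1/2}\ell^{-5}/C$. Its distance to $\mu$ is $O(h^2)$, which is smaller because $a>1/4$.

Conversely, if $N\equiv0$ and the band covers $\mu$, then $\Omega_+$ occurs on the event of Lemma \ref{clip}(c). Finally $a<q/2-1$ means that $\kappa=0$.
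\end{proof}

The second band needs neither higher moments nor a modulus of continuity. We return to the notation of Section 2. Let $e_1,\dots,e_n$ be independent random signs, and put
\begin{equation}\label{boot}
M_n^*=\max_j\frac{|\sum_ie_i(X_i(t_j)-\overline X(t_j))|}{\{\sum_i(X_i(t_j)-\overline X(t_j))^2\}^{1/2}},\qquad\widehat B_n=\E(M_n^*\mid X_1,\dots,X_n).
\end{equation}
The next result is a self-normalized version of the bounds obtained from symmetrization and concentration (see \cite{ABR,BLM}). Here the data need not be bounded, symmetric or Gaussian.

\begin{theorem}\label{T4}
{\rm(i)} Let $\log p=o(n)$, and suppose that the variables $\xi(t_j)^2$, whose laws may depend on $n$, are uniformly integrable. This is the case for every fixed mean-square continuous process with positive variance. For all $\gamma\in(0,1)$ and $\eta>0$,
\[
\liminf_{n\to\infty}\Prob\big\{M_n\le(2+\eta)\widehat B_n+22\gamma^{-1/2}\big\}\ge1-\gamma .
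\]

{\rm(ii)} For every $q>2$ there is a triangular array satisfying {\rm(M)}, with $\log p=O(\log^2n)$, for which $M_n\to\infty$ in probability and $\widehat B_n\le(1/2+o_P(1))M_n$. For this array, the band whose constant is the conditional $(1-\gamma)$-quantile of $M_n^*$ has coverage tending to zero, whether the $e_i$ are signs or standard normal variables.
\end{theorem}

\begin{proof}
(i) For $y\in\mathbb R^n$ put $\|y\|=\max(|y|,1)$. For $n$ curves $y_1,\dots,y_n$ put
\[
f(y)=\max_t\frac{|\sum_iy_i(t)|}{\|y(t)\|}.
\]
Let $F=f((e_ix_i)_i)$ and $g=\E(F\mid x)$.

\emph{Concentration of $F$.} Write $y_i=e_ix_i$, and let $F^{(i)}$ be the value of $F$ when $y_i$ is replaced by an independent copy $y_i'$. Evaluate all curves at a point where the maximum defining $F$ is attained. The replacement multiplies $\|y\|^2$ by at most $1+y_i'^2$. Therefore
\[
(F-F^{(i)})_+\le|y_i|/\|y\|+|y_i'|+F\min(1,y_i'^2).
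\]
The Efron--Stein inequality $\Var F\le\sum_i\E(F-F^{(i)})_+^2$ gives $\Var F\le6+3\delta_n\E F^2$. Here
\[
\delta_n=\max_t\E[\xi(t)^2\min(1,\xi(t)^2/n)]\to0
\]
by uniform integrability. For large $n$, the standard deviations of $F$ and $g$ are thus at most $\sqrt7+2\delta_n^{1/2}\E F$.

\emph{A coupling.} Let $x'$ be an independent copy of $x$. Put $\widetilde x_i=x_i$ if $e_i=1$ and $\widetilde x_i=x_i'$ if $e_i=-1$. Then $\widetilde F=f((e_i\widetilde x_i)_i)$ has the law of $F$. Evaluate all curves at a point where the maximum defining $f(x)$ is attained. This point is independent of $(e,x')$. We have
\[
\sum_ie_i\widetilde x_i=\frac12\sum_ix_i+D\|x\|,\qquad D=\frac1{\|x\|}\Big(\frac12\sum_ie_ix_i-\sum_{e_i=-1}x_i'\Big),\qquad\E D^2\le\frac34 .
\]
The argument for (\ref{lower}) gives $\sum_{e_i=-1}x_i^2\ge1/2-o_P(1)$ uniformly on the grid. The weak law of large numbers under uniform integrability gives $\sum_{e_i=-1}x_i'^2=1/2+o_P(1)$ at the selected point. So $\|\widetilde x\|\le(1+o_P(1))\|x\|$ there, and
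\[
f(x)\le(2+o_P(1))\widetilde F+2|D| .
\]

\emph{Conclusion.} Let $u=(3/\gamma)^{1/2}$. By Chebyshev's inequality, the following three statements hold together with probability at least $1-\gamma$: $|D|\le u$; $\widetilde F$ is within $u$ standard deviations of $\E F$; and so is $g$. On this event $\widetilde F\le(1+o(1))(g+2\sqrt7u)$. Since $(4\sqrt7+2)\sqrt3<21.8$, we get
\[
f(x)\le(1+o_P(1))(2g+21.8\gamma^{-1/2}).
\]
By (\ref{lower}), $\max_t|U_n|\le(1+o_P(1))f(x)$. Centering the $x_i$ at their sample mean does not increase $|x|$, and it changes $\sum_ie_ix_i$ by $|x|\,|U_n|\,|\sum_ie_i|/n$. Hence $g\le\widehat B_n+n^{-1/2}\max_t|U_n|$. On the same event, therefore,
\[
\max_t|U_n|\le(1+o_P(1))(2\widehat B_n+21.8\gamma^{-1/2}).
\]
The sub-Gaussian maximal inequality gives $\widehat B_n\le(2\log2p)^{1/2}=o(n^{1/2})$. By (\ref{TU}), the last bound thus holds for $M_n$ as well.

(ii) Let $p=\lceil n^{3q\ell}\rceil$ and
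\[
X(t_j)=W+n^{1/2}\ell^{-3/4}\,\chi\,\chi_j .
\]
Here $W$ is standard normal, $\chi$ is Bernoulli with mean $\ell/n$, the $\chi_j$ are Bernoulli with mean $n^{-q}$, and all are independent. The $q$-th moment of the second term tends to 0, so (M) holds. Also $n^{1/2}\mu(t_j)\to0$.

The set $A$ of curves with $\chi=1$ has size $(1+o_P(1))\ell$. As $\#A\cdot\ell^{-3/2}\to0$, the sample variances are uniformly $1+o_P(1)$. Since $p\,n^{-2q\ell}\to\infty$, w.h.p.\ there is a $j$ at which every curve of $A$ has $\chi_j=1$. Hence $M_n=(1+o_P(1))\ell^{1/4}$. On the other hand,
\[
M_n^*\le(1+o_P(1))\Big\{W_n^*+\ell^{-3/4}\max\Big(\sum_{i\in A}e_i^+,\sum_{i\in A}e_i^-\Big)\Big\}.
\]
The first factor depends only on the data. The term $W_n^*$ collects the contributions of $W$ and of the centering, and its conditional mean is $O_P(1)$. By the law of large numbers, the conditional mean and any fixed conditional quantile of $M_n^*$ are at most $(\E e_1^++o_P(1))\ell^{1/4}$. Finally, $\E e_1^+$ equals $1/2$ for signs and $(2\pi)^{-1/2}$ for normal variables.
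\end{proof}

Part (ii) shows that the factor 2 in (i) cannot be lowered for triangular arrays. Under the assumptions of Theorem \ref{T2}(i), the band also keeps the order found there. Indeed, the proof above gives $\widehat B_n\le(1+o_P(1))(g+1)$ and $g\le(1+o_P(1))F+O_P(1)$. The process $e_1\xi$ has the same covariance as $\xi$, so Theorem \ref{T2}(i) applies to it. This yields $\widehat B_n^2\le(1+o_P(1))\Lambda_\beta(p)$.

\section{Discussion}

The conditions on the paths in \cite{D09} serve to make the estimator asymptotically normal, but the studentized band depends on them only weakly. With $q>2$ moments and a polynomial grid, dropping them adds at most an integer to $c^2$. With finite variance and a H\"older covariance, the resulting $c^2$ is of order at most $\log\log p$, against $\log p$ for the Bonferroni bound. The upper bounds use the interval $[0,1]$ only through the maps $\pi_j$ and (\ref{chain}). By bisecting the coordinates in turn, they extend to random fields on $[0,1]^d$ with mean-square H\"older exponent $\beta$, on replacing $\beta$ by $\min(\beta/d,1/2)$.

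These results concern coverage. At a point where a curve has a high peak, the band remains valid by becoming wide, and a robust estimator as in \cite{LW,Res} can give a shorter interval. The results are also asymptotic: neither the clipping level $\tau_n$ nor the constant 22 is meant for small samples.

We have not determined the worst limit law when $a$ equals one of the thresholds $a_k$, nor the second order term in Theorem \ref{T2}. It is also open whether the factor 2 in Theorem \ref{T4} can be lowered when the covariance is known to be H\"older.

\end{document}
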